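# Trading factorizations for iterations in first-order methods for semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider semidefinite programs of order $n$ that have an optimal solution between $0$ and $I$. We seek a matrix that satisfies the linear equations and whose negative eigenvalues and normalized objective error are at most $\epsilon$ in size. We study methods that access the equations through projections, using at most $J$ different inner products. Each inner product costs one matrix factorization. For $J$ at least polylogarithmic in $n/\epsilon$, we give an augmented Lagrangian method that needs $\tilde{\mathcal O}(\sqrt{n/(J\epsilon)}+n^{1/3}/\sqrt\epsilon)$ projections, and a first-order path-following method that needs $\tilde{\mathcal O}(n/J+\sqrt n)$. We then prove that, for $\epsilon\le1/18$, every deterministic method in this model needs $\Omega(\min\{\sqrt{n/(J\epsilon)},\,n/J\})$ projections, however it chooses its inner products. Within these ranges, the results determine the optimal trade-off up to logarithmic factors whenever $J\le n^{1/3}$, or $\epsilon$ is constant, or $\epsilon\le1/n$. In particular, at high accuracy the product of the numbers of factorizations and projections must be $\Omega(n)$.

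**Keywords:** semidefinite programming, augmented Lagrangian method, first-order method, interior-point method, lower complexity bound

## 1 Introduction

This paper concerns the semidefinite program (SDP)

$$f^*:=\min\{\langle c,x\rangle:\ \mathcal A(x)=0,\ x\succeq0\},\tag{1}$$

where $x$ is a symmetric matrix of order $n$ and $\mathcal A$ is affine. We assume that (1) has an optimal solution $x^*\preceq I$. This is a normalization whenever a bound on the largest eigenvalue of some optimal solution is known. We want a point of the manifold $V:=\{x:\mathcal A(x)=0\}$ such that $x\succeq-\epsilon I$ and $\langle c,x\rangle\le f^*+\epsilon\|c\|_1$.

The two main families of methods for (1) both work by projecting onto $V$. Boundary point and alternating direction methods [16, 19] always project in the same inner product. They factorize one matrix and reuse it in every iteration. With one inner product, Nesterov's method applied to the squared distance to the cone finds an $x\in V$ with $x\succeq-\epsilon I$ in $\mathcal O(\sqrt n/\epsilon)$ iterations. Interior-point methods [1, 12] need only $\mathcal O(\sqrt n\log(n/\epsilon))$ iterations. However, each Newton step projects in a new inner product, and so requires a new Schur complement to be formed and factorized.

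The cost of Newton steps is one motivation given by Lan and Monteiro [7] for first-order augmented Lagrangian (AL) methods. For convex programs with affine constraints, they bounded the total number of inner iterations needed to reach Euclidean residuals $\epsilon$. Their bound is $\mathcal O(\epsilon^{-7/4})$, and $\tilde{\mathcal O}(\epsilon^{-1})$ for a perturbed variant. Sujanani, Ghadimi and Wolkowicz [18] recently obtained $\mathcal O(\epsilon^{-1})$. Lower bounds of order $\epsilon^{-1}$ are known for methods based on matrix-vector products [13] or Euclidean proximal maps [20]. Practical solvers often lie between the two families: they change their penalties occasionally and refactorize [17], or they use Newton steps inside the AL method [22].

We ask how many iterations a given number of factorizations can save. Suppose that a method may use $J$ inner products, chosen adaptively and without restriction. We show that a deterministic method needs

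$$\Omega\Big(\min\Big\{\sqrt{\frac{n}{J\epsilon}},\ \frac nJ\Big\}\Big)\tag{2}$$

projections when $\epsilon\le1/18$. We also give two first-order methods which together attain (2), up to logarithmic factors, for every $J$ between a polylogarithmic threshold and $n^{1/3}$. For $\epsilon\le1/n$ they attain it up to $J=\sqrt n$. Three consequences are the following.

- Polylogarithmically many factorizations reduce the first-order bound from $\sqrt n/\epsilon$ to $\tilde{\mathcal O}(\min\{\sqrt{n/\epsilon},n\})$. This is optimal in the model, up to logarithmic factors.
- Problem (1) can be solved with $\tilde{\mathcal O}(n^{1/3}\epsilon^{-1/2})$ linear systems. This is fewer than interior-point bounds give when $\epsilon$ is well above $n^{-1/3}$.
- For $\epsilon\le\min\{1/n,1/18\}$, a deterministic method in the model that matches the $\tilde{\mathcal O}(\sqrt n)$ iterations of interior-point methods must also use $\sqrt n$ inner products, up to logarithmic factors.

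The closest upper bounds that we know of concern $\ell_\infty$ regression, which is a diagonal case of (1). The exponent $1/3$ first appeared in the flow algorithm of Christiano et al. [3]. Ene and Vladu [5] use $\tilde{\mathcal O}(n^{1/3}\epsilon^{-2/3}+\epsilon^{-2})$ weighted least-squares problems, and Carmon et al. [2] use $\tilde{\mathcal O}(n^{1/3}\epsilon^{-2/3})$. Another line of work makes successive factorizations cheaper through low-rank updates; see [6] for SDP. Our model counts each such update as a new inner product, so (2) is an oracle bound and not a bound on running time.

Our AL method uses a matrix penalty equal to the running sum of its multipliers. Three issues arise in its analysis. First, the dual value is bounded and essentially nondecreasing, so most outer iterations have a small residual. This plays the role of the energy argument of [3]. Second, a violated direction receives a larger penalty, so violations cannot accumulate in one direction. We prove a noncommutative inequality to this effect. Third, a logarithmic barrier leaves slack in the directions where the penalty is small, and this slack absorbs later violations. Penalties that scale with the multipliers are familiar from modified barrier methods [15], and accumulated matrix scalings from AdaGrad [4].

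Our second method follows a homogeneous central path in the spirit of [21]. It centers by Peaceman–Rachford splitting with Halpern's iteration, a combination used in [23]. Splitting was applied to barrier subproblems, in a fixed inner product, in [9]. We measure proximity by the divergence used by Permenter [14].

The lower bound uses a resisting oracle in the sense of [10]. Its main ingredient is that a positive semidefinite matrix can acquire, and then rotate, a very large eigenvalue without changing $\Theta(n)$ prescribed linear measurements.

Section 2 recalls two first-order schemes. Section 3 describes the model and the methods and states the main results. Section 4 develops the technical tools, and Section 5 contains the proofs of the main results. Section 6 discusses what remains open.

### 1.1 Notation and terminology

We write $\mathcal S^n$ for the space of real symmetric matrices of order $n$, with $\langle x,y\rangle=\operatorname{tr}(xy)$. The Frobenius, nuclear and operator norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$. For $z,w\in\mathbb R^n$ we write $|z|$ for the Euclidean norm and $z\odot w:=zw^T+wz^T$. The linear subspace parallel to $V$ is $V_0$. We set $\ell:=\log(4n/\epsilon)$. The symbol $\mathcal O$ hides absolute constants, and $\tilde{\mathcal O}$ also hides powers of $\ell$. Arithmetic is exact.

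A *metric* is a self-adjoint positive definite operator $R$ on $\mathcal S^n$, with norm $\|y\|_R:=\langle y,Ry\rangle^{1/2}$. It is a *congruence* if $Ry=ZyZ$ for some $Z\succ0$.

We use the following standard facts. The square root is operator monotone. The inverse is operator decreasing and operator convex. For $A,B\succeq0$, the map $h\mapsto\operatorname{tr}(hAhB)$ is a positive semidefinite quadratic form, and it is nondecreasing in $A$ and in $B$.

## 2 Two first-order schemes

Our inner iterations rely on two published results. The first concerns Nesterov's constant step scheme for strongly convex functions [11, Section 2.2].

**Theorem 1** *Let $\phi$ be a $1$-strongly convex function with $L$-Lipschitz gradient on a Euclidean affine space, and let $y^\sharp$ be its minimizer. The $i$-th iterate $y^i$ of Nesterov's method, which costs $i$ gradient evaluations, satisfies $\phi(y^i)-\phi(y^\sharp)\le L\|y^0-y^\sharp\|^2e^{-i/\sqrt L}$. Hence*

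$$\|\nabla\phi(y^i)\|^2\le2L^2\|y^0-y^\sharp\|^2e^{-i/\sqrt L}.$$

The second is Lieder's bound for Halpern's iteration [8].

**Theorem 2** *Let $\mathcal T$ be a nonexpansive map of a Euclidean space with a fixed point $z^\sharp$. Let $z_0=0$ and $z_{i+1}=\frac{i+1}{i+2}\mathcal T(z_i)$. Then $\|\mathcal T(z_i)-z_i\|\le2\|z^\sharp\|/(i+1)$.*

An immediate induction also gives $\|z_i-z^\sharp\|\le\|z^\sharp\|$.

## 3 The algorithms and main results

### 3.1 Termination criterion and cost model

**Definition 1** *A manifold $V$ is* admissible *if it contains a point $x$ with $0\preceq x\preceq I$. A point $x\in V$ is* $\epsilon$-feasible *if $x\succeq-\epsilon I$. It is an* $\epsilon$-solution *of (1) if, in addition, $\langle c,x\rangle\le f^*+\epsilon\|c\|_1$.*

**Definition 2** *A* projection method *is given $n$, $c$ and $\epsilon$. It learns about $V$ only by choosing pairs $(R,y)$, where $R$ is a metric and $y\in\mathcal S^n$, and receiving*

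$$\Pi_R(y):=\operatorname{argmin}\{\|x-y\|_R:x\in V\}.$$

*Its choices may depend on earlier answers, and all other computation is free.*

Let $\mathcal A_0$ be the linear part of $\mathcal A$. Computing $\Pi_R(y)$ means solving a system with matrix $\mathcal A_0R^{-1}\mathcal A_0^*$. Thus each distinct metric costs one factorization, and each projection costs one solve with a stored factorization. The model includes the methods of [16, 19] and interior-point steps along the primal, dual or Nesterov–Todd directions. It also includes methods that use the constraints only through $\mathcal A_0^*\mathcal A(x)$, provided that $\mathcal A_0\mathcal A_0^*$ is the identity.

We state our methods for finding an $\epsilon$-feasible point, and add the objective in Corollary 5. They use only congruences. An inner iteration costs one spectral decomposition, $\mathcal O(1)$ matrix products and $\mathcal O(1)$ projections. Both methods and their analyses apply unchanged when $\mathcal S^n$ is replaced by a space of block-diagonal symmetric matrices of total order $n$.

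### 3.2 The rescaled augmented Lagrangian method

Let $\delta:=\epsilon/4$ and $V_\delta:=(1-\delta)V+\delta I$. A projection onto $V_\delta$ is obtained from one projection onto $V$. For $W\succ0$, define

$$R_Wy:=W^{1/2}yW^{1/2},\qquad|y|_W:=\|y\|_{R_W}=\|W^{1/4}yW^{1/4}\|.$$

Consider minimizing $\frac12|y|_W^2-\log\det p$ subject to $y\in V_\delta$ and $p=y$. The augmented Lagrangian for the constraint $p=y$ is

$$\mathcal L(y,p;s,W):=\tfrac12|y|_W^2-\log\det p+\langle s,p-y\rangle+\tfrac\rho2|p-y|_W^2 .$$

For fixed $y$, the minimizer $p=p(y)\succ0$ is characterized by

$$p^{-1}=s+\rho R_W(p-y).\tag{3}$$

Explicitly, $W^{1/4}pW^{1/4}=\frac12\big(z+(z^2+4I/\rho)^{1/2}\big)$, where $z=W^{1/4}yW^{1/4}-W^{-1/4}sW^{-1/4}/\rho$.

Let $\phi(y):=\min_p\mathcal L(y,p;s,W)$ for $y\in V_\delta$. Up to a constant, $\phi$ is the sum of $\frac12|y|_W^2$ and a translated Moreau envelope of $-\log\det$. In the norm $|\cdot|_W$ it is therefore $1$-strongly convex with $(1+\rho)$-Lipschitz gradient. Its gradient on $V_\delta$ in this norm is $y-\hat y$, where

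$$\hat y:=\operatorname{argmin}\{\tfrac12|x|_W^2-\langle p(y)^{-1},x\rangle:x\in V_\delta\}.\tag{4}$$

The point $\hat y$ is the projection of $R_W^{-1}p(y)^{-1}$ onto $V_\delta$ in the metric $R_W$.

**The RAL method**

**Input:** a tolerance $\epsilon\in(0,1]$ and an integer $N\in[1,n]$.

0) Set $s_0=W_0=I$ and
$$M=\lceil\log_2(1/\delta)\rceil,\quad T=2MN,\quad B=9n\log(2/\delta),\quad\omega=B/\delta,$$
$$\Lambda=\frac{(6+\log\omega)^2}{\pi^2},\qquad\rho=\frac1\delta\Big(4M\Lambda+\frac{2M^4\Lambda^2B}{T^3}\Big).\tag{5}$$

1) For $j=1,\dots,T$, take $(s,W)=(s_{j-1},W_{j-1})$. Starting from the $R_W$-projection of $0$ onto $V_\delta$, apply
$$\big\lceil\sqrt{1+\rho}\,\log\big(2(1+\rho)^3\omega^2T\big)\big\rceil\tag{6}$$
iterations of Nesterov's method to $\phi$ in the norm $|\cdot|_W$. Call the result $y_j$, and set
$$p_j=p(y_j),\quad E_j=\rho|p_j-y_j|^2_{W_{j-1}},\quad s_j=p_j^{-1},\quad W_j=W_{j-1}+s_j/T.$$

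2) Split $1,\dots,T$ into $M$ consecutive blocks of $2N$ indices. Let $G_i$ consist of $N$ indices of the $i$-th block with the smallest values $E_j$. Let $\bar y_i$ be the average of $y_j$ over $G_i$.

3) Set $\bar y=\sum_{i=1}^M2^{i-1}\bar y_i/(2^M-1)$ and output $(\bar y-\delta I)/(1-\delta)$.

**end**

By (3), the rule $s_j=p_j^{-1}$ is the classical multiplier update with penalty operator $\rho R_{W_{j-1}}$.

**Theorem 3** *The RAL method uses $\mathcal O(N\ell)$ metrics and*

$$\mathcal O\Big(\frac{\ell^5}{\sqrt\epsilon}\Big(N+\sqrt{\frac nN}\Big)\Big)$$

*projections. If $V$ is admissible, its output is $\epsilon$-feasible.*

The choice $N=1$ gives $\tilde{\mathcal O}(\sqrt{n/\epsilon})$ projections in $\mathcal O(\ell)$ metrics. The choice $N=\lceil n^{1/3}\rceil$ gives $\tilde{\mathcal O}(n^{1/3}/\sqrt\epsilon)$ projections.

### 3.3 The rescaled path-following method

Our second method is meant for small $\epsilon$. It works with block-diagonal matrices $\operatorname{diag}(x,\tau)$ of order $\nu:=n+1$, where $\tau$ is a scalar. In this space, let $L$ be the linear span of $\{\operatorname{diag}(x,1):x\in V\}$ and let $L^\perp$ be its orthogonal complement. For $t>0$, let $u(t)\succ0$ be the unique minimizer of $t\operatorname{tr}u-\log\det u$ over $tI+L$. It is characterized by

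$$u(t)\in tI+L,\qquad u(t)^{-1}\in tI+L^\perp.\tag{7}$$

In particular, $u(1)=I$.

**Center**$(u,t,\Delta)$

C.1) Let $U'=u^{-1/2}(tI+L)u^{-1/2}$ and $U''=u^{1/2}(tI+L^\perp)u^{1/2}$. These manifolds are parallel to orthogonal complementary subspaces. Define $\mathcal T(z):=h'-h''$, where $h'\in U'$ and $h''\in U''$ are determined by $h'+h''=(z^2+4I)^{1/2}$.

C.2) Let $z$ be the result of $\lceil2\Delta+7\rceil$ steps of the iteration in Theorem 2. Return $u^{1/2}pu^{1/2}$, where $p=\frac12\big(z+(z^2+4I)^{1/2}\big)$.

**end**

An evaluation of $\mathcal T$ requires one projection onto $L$ in the metric $y\mapsto u^{-1}yu^{-1}$. Let $R$ be the restriction of this metric to the first block. Then $L$ is the orthogonal sum, in this metric, of $V_0\times\{0\}$ and the line spanned by $\operatorname{diag}(\Pi_R(0),1)$. The projection onto $V_0$ is $\Pi_R(\cdot)-\Pi_R(0)$. Hence an evaluation of $\mathcal T$ costs at most two projections onto $V$, and a call to Center uses one metric.

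**The RPF method**

**Input:** a tolerance $\epsilon\in(0,1]$ and an integer $N\in[1,n]$.

0) Set $u=I$, $\bar t=\sqrt{\epsilon/(8\nu)}$ and $M=\lceil N\log(1/\bar t)\rceil$.

1) For $j=1,\dots,M$, set $t_j=\bar t^{\,j/M}$ and $\Delta=10\nu/N^2+2$. While $\Delta>1/8$, replace $u$ by Center$(u,t_j,\Delta)$ and halve $\Delta$.

2) Let $\operatorname{diag}(\tilde x,\tilde\tau)$ be the projection of $u$ onto $\bar tI+L$ in the metric $y\mapsto u^{-1}yu^{-1}$. If $\tilde\tau>\bar t$, output $(\tilde x-\bar tI)/(\tilde\tau-\bar t)$. Otherwise report failure.

**end**

**Theorem 4** *The RPF method uses $\mathcal O(N\ell\log(2+n/N^2))$ metrics and $\mathcal O(\ell(N+n/N))$ projections. If $V$ is admissible, it outputs an $\epsilon$-feasible point.*

For $N=\lceil\sqrt n\rceil$ we recover the interior-point bound $\mathcal O(\sqrt n\,\ell)$. Smaller values of $N$ exchange factorizations for projections. A bisection on the objective value extends both theorems to (1).

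**Corollary 5** *Suppose that (1) has an optimal solution $x^*\preceq I$. Then an $\epsilon$-solution can be found within the bounds of Theorem 3, or within those of Theorem 4, with the numbers of metrics and projections each multiplied by $\mathcal O(\ell)$.*

### 3.4 The lower bound and the trade-off

The next result holds for arbitrary metrics, not only congruences. It does not require the output to lie exactly in $V$.

**Theorem 6** *Let $0<\epsilon\le1/18$, and let $k$ and $J$ be positive integers with*

$$k\le10^{-8}\min\Big\{\sqrt{\frac n{J\epsilon}},\ \frac nJ\Big\}.\tag{8}$$

*Consider a deterministic projection method that, with $c=0$, uses at most $k$ projections and $J$ distinct metrics on every admissible $V\subseteq\mathcal S^n$. Then, for some admissible $V$, its output $\hat x$ violates at least one of the conditions*

$$\hat x\succeq-\epsilon I,\qquad\min_{x\in V}\|x-\hat x\|_\infty\le\epsilon .$$

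Let $\mathcal K(n,J,\epsilon)$ be the least positive integer $k$ with the following property: some deterministic projection method finds an $\epsilon$-solution of every problem (1) that has an optimal solution $x^*\preceq I$, using at most $k$ projections and $J$ metrics.

**Theorem 7** *There are absolute constants $c_0,C_0>0$ such that, for $0<\epsilon\le1/18$ and $J\ge C_0\ell^3$,*

$$\mathcal K(n,J,\epsilon)\ge c_0\min\Big\{\sqrt{\frac n{J\epsilon}}+\frac{n^{1/3}}{\epsilon^{1/3}},\ \frac nJ+\sqrt n\Big\},\tag{9}$$

$$\mathcal K(n,J,\epsilon)\le C_0\ell^7\min\Big\{\sqrt{\frac n{J\epsilon}}+\frac{n^{1/3}}{\epsilon^{1/2}},\ \frac nJ+\sqrt n\Big\}.\tag{10}$$

Under the assumptions of Theorem 7, the two bounds agree up to logarithmic factors in each of the following regimes.

| Regime | $\mathcal K(n,J,\epsilon)$ up to logarithmic factors |
|---|---|
| $J\le n^{1/3}$ | $\min\{\sqrt{n/(J\epsilon)},\ n/J\}$ |
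| $\epsilon$ constant | $\sqrt{n/J}+n^{1/3}$ |
| $\epsilon\le1/n$ | $n/J+\sqrt n$ |

## 4 Basic tools

Subsection 4.1 serves the upper bounds. Subsections 4.2 and 4.3 serve the lower bound.

### 4.1 Matrix inequalities

The first lemma bounds, in the semidefinite order, the total relative growth of an increasing sequence of matrices.

**Lemma 8** *Let $I\preceq W_0\preceq\dots\preceq W_m\preceq\omega I$, let $H_j:=W_j-W_{j-1}$, and let $\kappa\ge0$. Let $G$ be a set of indices $j$ for which $H_j\preceq W_{j-1}+\kappa W_{j-1}^{1/2}$. Then*

$$\sum_{j\in G}W_{j-1}^{-1/2}H_jW_{j-1}^{-1/2}\preceq\frac{(6+\log\omega)^2}{\pi^2}\Big(2I+\frac\kappa2W_0^{-1/2}\Big).$$

*Proof.* For $t>0$, put $A_j:=W_j+tI$ and $\theta:=1+\kappa/(2\sqrt t)$. Let $j\in G$. Since $W_{j-1}^{1/2}\preceq A_{j-1}/(2\sqrt t)$, the matrix $Z:=A_{j-1}^{-1/2}H_jA_{j-1}^{-1/2}$ satisfies $0\preceq Z\preceq\theta I$. Hence $Z\preceq(1+\theta)(I-(I+Z)^{-1})$, that is,

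$$A_{j-1}^{-1}H_jA_{j-1}^{-1}\preceq(1+\theta)(A_{j-1}^{-1}-A_j^{-1}).$$

The right-hand side is positive semidefinite for $j\notin G$ as well. Summing, we obtain for each unit vector $z$

$$\psi(t)^2:=\sum_{j\in G}|H_j^{1/2}A_{j-1}^{-1}z|^2\le\Big(2+\frac\kappa{2\sqrt t}\Big)q(t),\qquad q(t):=z^TA_0^{-1}z-\frac1{\omega+t}.$$

Let $\sigma:=z^TW_0^{-1/2}z\in[\omega^{-1/2},1]$ and $\gamma:=2+\kappa\sigma/2$. We distinguish three ranges.

- If $t\le1$, then $q(t)\le\sigma$, so $\psi(t)^2\le\gamma t^{-1/2}$.
- If $1\le t\le\omega$, then $q(t)\le\min\{1/t,\sigma/(2\sqrt t)\}$, so $\psi(t)^2\le\gamma/t$.
- If $t\ge\omega$, then $q(t)\le\omega/t^2$ and $t^{-1/2}\le\sigma$, so $\psi(t)^2\le\gamma\omega/t^2$.

The identity $W^{-1/2}=\frac1\pi\int_0^\infty t^{-1/2}(W+tI)^{-1}dt$ and Minkowski's inequality now give

$$\Big(\sum_{j\in G}|H_j^{1/2}W_{j-1}^{-1/2}z|^2\Big)^{1/2}\le\frac1\pi\int_0^\infty\frac{\psi(t)}{\sqrt t}\,dt\le\frac{\sqrt\gamma}\pi(4+\log\omega+2).$$

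Squaring proves the claim. ∎

For $a,b\succ0$ of order $\nu$, define the divergence

$$D(a,b):=-\langle a-b,a^{-1}-b^{-1}\rangle=\operatorname{tr}\big((a-b)a^{-1}(a-b)b^{-1}\big)=\sum_{i=1}^\nu(\lambda_i+\lambda_i^{-1}-2),$$

where the $\lambda_i$ are the eigenvalues of $a^{-1}b$. It is symmetric, nonnegative and invariant under congruence. If $D(a,b)\le1/8$, then every $\lambda_i$ lies in $[1/2,2]$.

**Lemma 9** *If $D(u,a)\le1/8$, then $D(u,b)\le5D(a,b)+2$.*

*Proof.* Write $d=D(a,b)$ and $Q(h)=\operatorname{tr}(ha^{-1}hb^{-1})$. We have $u^{-1}\preceq2a^{-1}$ and $b^{-1}\preceq(2+d)a^{-1}\preceq2(2+d)u^{-1}$. Therefore

$$D(u,b)\le2Q(b-u)\le4Q(b-a)+4Q(a-u)\le4d+8(2+d)D(u,a)\le5d+2.\qquad∎$$

### 4.2 Perturbations that preserve linear measurements

A *needle* is a vector $z=e_1+\dots+e_h$ given together with its orthonormal summands $e_1,\dots,e_h\in\mathbb R^n$. We write $P_z:=\sum_ie_ie_i^T$. Note that $|z|^2=\operatorname{tr}P_z=h$.

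**Lemma 10** *Let $\mathcal C\subseteq\mathcal S^n$ and $F\subseteq\mathbb R^n$ be subspaces, and let $h$ be a positive integer with $\dim F\ge\dim\mathcal C+h$. Then there is a needle $z$ with $h$ summands, all in $F$, such that $zz^T-P_z\perp\mathcal C$.*

*Proof.* Choose successively a unit vector $e_i\in F$ orthogonal to $e_1,\dots,e_{i-1}$ and to $C(e_1+\dots+e_{i-1})$ for all $C\in\mathcal C$. These are fewer than $\dim F$ linear conditions. Then

$$zz^T-P_z=\sum_ie_i\odot(e_1+\dots+e_{i-1}),$$

and each term is orthogonal to $\mathcal C$. ∎

The next lemma is a linear analogue of the fact that a dense graph has a subgraph of large minimum degree.

**Lemma 11** *Let $n\ge80$, and let $\Theta$ be an orthogonal projector on $\mathcal S^n$ of rank at least $n^2/4$. There is a subspace $F\subseteq\mathbb R^n$, $F\ne\{0\}$, such that every nonzero $z\in F$ has a subspace $F_z\subseteq F\cap z^\perp$ of dimension at least $n/20$ with*

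$$\|\Theta(z\odot w)\|^2\ge|z|^2|w|^2/8\qquad\forall w\in F_z.$$

*Proof.* For a subspace $F$, let $\tau(F)$ be the trace of the compression of $\Theta$ to the symmetric matrices with range in $F$. By compactness, we may choose $F$ to maximize $\tau(F)-\frac n8\dim F$. The value at $\mathbb R^n$ is positive, so $F\ne\{0\}$.

Let $z\in F$ be a unit vector, and let $\{w_i\}$ be an orthonormal basis of $F\cap z^\perp$. By maximality,

$$\frac n8\le\tau(F)-\tau(F\cap z^\perp)=\|\Theta(zz^T)\|^2+\frac12\sum_i\|\Theta(z\odot w_i)\|^2.$$

Thus the quadratic form $w\mapsto\frac12\|\Theta(z\odot w)\|^2$ on $F\cap z^\perp$ has trace at least $n/8-1$. Its eigenvalues lie in $[0,1]$, so at least $n/16-1\ge n/20$ of them are at least $1/16$. Let $F_z$ be spanned by the corresponding eigenvectors. ∎

**Proposition 12** *Let $k,J,K$ be positive integers with $400k\le n$ and $400JK\le n$. There is a procedure that maintains a matrix $Y$, initially $I$, through $k$ rounds as follows. In each round it receives a subspace $\mathcal C\subseteq\mathcal S^n$ with $\dim\mathcal C\le3k$ and an orthogonal projector $\Theta$ of rank at least $n^2/4$. At most $J$ distinct projectors occur in total. It returns $\zeta,\xi\in\mathcal C^\perp$ such that:*

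*a) both matrices $Y+\zeta\pm\xi$ have trace $n$ and lie between $0$ and $3KI$;*

*b) $\|\Theta\xi\|^2\ge Kn/(12800k)$;*

*c) $\xi$ is orthogonal to $I$ and to $Y+\zeta$, and $\|\xi\|_1\le\|\xi\|^2$.*

*Either matrix in a) may be taken as the next $Y$.*

*Proof.* Put $m=\lfloor n/(400k)\rfloor$, $h=\min\{m,K\}$ and $r=\lfloor m/h\rfloor$, so that $m/2\le rh\le m$. We maintain

$$Y=I+\sum_z(zz^T-P_z),\tag{11}$$

where $z$ ranges over a collection of needles with $|z|^2\le3K$ whose summands together form an orthonormal set. Such a matrix has trace $n$. Its eigenvalues are among $0$, $1$ and the numbers $|z|^2$.

For each projector $\Theta$ we fix a subspace $F$ from Lemma 11 and keep an *active family* of $r$ needles in $F$, all of the same length. A round has two steps. Every new summand is chosen orthogonal to all earlier ones.

First, suppose that $\Theta$ has no active family, or that its needles have $|z|^2\ge2K$. Then we use Lemma 10 to create a new active family of $r$ needles in $F$, each with $K$ summands and with $zz^T-P_z\perp\mathcal C$. The previous family is retired but remains in (11).

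Second, let $z_1,\dots,z_r$ be the active family. For $i=1,\dots,r$, apply Lemma 10 within the subspace of those $w\in F_{z_i}$ for which $z_i\odot w$ is orthogonal to $\mathcal C$ and to $\Theta\sum_{j<i}z_j\odot w_j$. This yields a needle $w_i$ with $h$ summands and with $w_iw_i^T-P_{w_i}\perp\mathcal C$.

Let $\xi:=\sum_iz_i\odot w_i$. Let $\zeta$ be the sum of $zz^T-P_z$ over all needles created in the two steps. Both are orthogonal to $\mathcal C$. The matrix $Y+\zeta\pm\xi$ has the form (11), with each pair $z_i,w_i$ merged into the needle $z_i\pm w_i\in F$. The merged needles become the active family, and their squared length is at most $2K+h\le3K$. This proves a).

By the choice of the $w_i$ and Lemma 11,

$$\|\Theta\xi\|^2=\sum_i\|\Theta(z_i\odot w_i)\|^2\ge rhK/8\ge mK/16 .$$

Since $m\ge n/(800k)$, this proves b). Each $z_i$ is an eigenvector of $Y+\zeta$ and is orthogonal to $w_i$, so $\xi$ is orthogonal to $I$ and to $Y+\zeta$. The nonzero eigenvalues of $\xi$ are $\pm|z_i||w_i|$, which have absolute value at least $1$. This proves c).

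It remains to check the dimension condition of Lemma 10. The second steps use at most $mk$ summands in total. A retired family took part in at least $K/h$ rounds, so the creation of all retired families used at most $mk$ summands. The creation of the other families used at most $JK$ summands if $K\ge m$, since then $r=1$. It used at most $mk$ if $K<m$, since then $rK\le m$. So at most $3n/400$ summands are ever needed. Each application of Lemma 10 starts from a space of dimension at least $n/20$. Besides orthogonality to earlier summands, it imposes at most $3k+1$ linear conditions. The dimension condition therefore follows from $3n/400+(3k+1)+3k\le n/20$. ∎

### 4.3 Answering a query

The resisting oracle will keep a space $\mathcal P$ of revealed directions of $V$ and a space $\mathcal Q$ of revealed normals. It will also keep a possible direction $u$ and a possible normal $v$ that exclude each other, in the sense that $\langle u,v\rangle>0$. The next lemma shows when a query can be answered without ruling out either of them.

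**Lemma 13** *Let $R$ be a metric and $y\in\mathcal S^n$. Let $\mathcal P\perp\mathcal Q$ be subspaces whose sum has codimension at least $3$. Let $u\perp\mathcal Q$ and $v\perp\mathcal P$, with $g:=\langle u,v\rangle>0$. Suppose that $\xi$ and $\eta$ satisfy*

$$\xi\perp\mathcal Q,\ R\mathcal P,\ Ry,\ v;\qquad\eta\perp\mathcal P,\ R^{-1}\mathcal Q,\ y,\ u,\ \xi;$$

$$\langle u,R\xi\rangle\ge\|\xi\|_R^2,\qquad\langle v,R^{-1}\eta\rangle\ge\|\eta\|_{R^{-1}}^2,\qquad\|\xi\|_R\|\eta\|_{R^{-1}}\ge2g.$$

*Then there exist $p$ and $q=R(y-p)$ such that $p\perp\mathcal Q,\,v,\,q$ and $q\perp\mathcal P,\,u$.*

*Proof.* Apply $R^{1/2}$ to $y,\mathcal P,u,\xi,p$ and $R^{-1/2}$ to $\mathcal Q,v,\eta,q$. This reduces the claim to the case where $R$ is the identity.

Let $\mathcal H=(\mathcal P+\mathcal Q)^\perp$, and let $a,b,w$ be the projections of $u,v,y$ onto $\mathcal H$. Since $u-a\in\mathcal P$ and $v-b\in\mathcal Q$, we have $\langle a,b\rangle=g$. The vectors $w,\xi,\eta$ lie in $\mathcal H$ and are mutually orthogonal. Moreover, $\langle a,\xi\rangle\ge\|\xi\|^2$, $\langle b,\eta\rangle\ge\|\eta\|^2$ and $\langle a,\eta\rangle=\langle b,\xi\rangle=0$. For all real $\alpha,\beta$, Bessel's inequality gives

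$$\begin{aligned}\langle\alpha a+\beta b,w\rangle^2&\le\|w\|^2\big(\|\alpha a+\beta b\|^2-\alpha^2\|\xi\|^2-\beta^2\|\eta\|^2\big)\\&\le\|w\|^2\big(\|\alpha a+\beta b\|^2-4\alpha\beta g\big)=\|w\|^2\|\alpha a-\beta b\|^2.\end{aligned}$$

Hence $\alpha a-\beta b\mapsto\langle\alpha a+\beta b,w\rangle$ is a well-defined linear functional of norm at most $\|w\|$. It is represented by some $d\in\operatorname{span}\{a,b\}$ with

$$\|d\|\le\|w\|,\qquad\langle a,d\rangle=\langle a,w\rangle,\qquad\langle b,d\rangle=-\langle b,w\rangle.$$

By adding to $d$ a vector of $\mathcal H$ orthogonal to $a$ and $b$, we may arrange that $\|d\|=\|w\|$. Let $y_{\mathcal P}$ and $y_{\mathcal Q}$ be the projections of $y$ onto $\mathcal P$ and $\mathcal Q$. Then $p=y_{\mathcal P}+(w+d)/2$ and $q=y_{\mathcal Q}+(w-d)/2$ have all the stated properties. ∎

## 5 Complexity analysis

### 5.1 Analysis of the RAL method

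Assume that $V$ is admissible. Then $V_\delta$ contains a point $x^\circ$ with $\delta I\preceq x^\circ\preceq I$. For $s,W\succ0$, define the dual function

$$d(s,W):=n+\log\det s+\min_{x\in V_\delta}\big\{\tfrac12|x|_W^2-\langle s,x\rangle\big\}.$$

It is concave in $s$ and nondecreasing in $W$, and $d(I,I)\ge n/2$.

By the Cauchy–Schwarz inequality, $|x^\circ|_W^2\le\operatorname{tr}(W(x^\circ)^2)\le\langle W,x^\circ\rangle$. The scalar inequality $\log t\le\delta t/2+\log(2/\delta)-1$ gives $n+\log\det s\le\frac12\langle s,x^\circ\rangle+n\log(2/\delta)$. Taking $x=x^\circ$ in the definition of $d$, we conclude that

$$2d(s,W)+\langle s,x^\circ\rangle\le\Phi(W):=\langle W,x^\circ\rangle+2n\log(2/\delta).\tag{12}$$

**Lemma 14** *The RAL iterates satisfy $\sum_{j=1}^TE_j\le B$ and $W_T\preceq\omega I$.*

*Proof.* We show by induction on $j$ that

$$d(s_j,W_j)\ge\frac n2-\frac j{2T}+\frac12\sum_{i\le j}E_i,\qquad\Phi(W_j)\le(1+1/T)^j\,\Phi(I).\tag{13}$$

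Since $\Phi(I)\le3n\log(2/\delta)$, the second inequality implies $\Phi(W_j)\le B$. Both hold for $j=0$. Assume them for $j-1$, and write $(s,W)=(s_{j-1},W_{j-1})$.

Call $y\in V_\delta$ *accurate* if $|y-\hat y|_W^2\le1/(\rho T)$, with $\hat y$ as in (4). For such a point, let $p=p(y)$ and $s^+=p^{-1}$. The gradient of $d(\cdot,W)$ at $s^+$ is $p-\hat y$. Concavity and (3) yield

$$d(s^+,W)-d(s,W)\ge\rho\langle p-\hat y,R_W(p-y)\rangle\ge\frac\rho2|p-y|_W^2-\frac1{2T}.\tag{14}$$

In particular $d(s^+,W)\ge0$, and so (12) gives

$$\delta\operatorname{tr}s^+\le\langle s^+,x^\circ\rangle\le\Phi(W)\le B.\tag{15}$$

The exact minimizer $y^\sharp$ of $\phi$ is accurate. It is the projection of $R_W^{-1}s^\sharp$ onto $V_\delta$, where $s^\sharp=p(y^\sharp)^{-1}$. As $W\succeq I$, its distance from the starting point of Nesterov's method is at most

$$|R_W^{-1}s^\sharp|_W\le\|s^\sharp\|\le\operatorname{tr}s^\sharp\le\omega,$$

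by (15). Theorem 1 and (6) then show that $y_j$ is accurate.

Applying (14) to $y_j$ and using the monotonicity of $d$ in $W$, we obtain the first inequality of (13). The second follows from (15), because $\Phi(W_j)=\Phi(W)+\langle s_j,x^\circ\rangle/T$. This completes the induction.

Finally, (12) and (13) give $\sum_jE_j\le2d(s_T,W_T)\le B$ and $\delta\operatorname{tr}W_T\le\Phi(W_T)\le B$. ∎

**Proof of Theorem 3:** The method uses at most $T=\mathcal O(N\ell)$ metrics. We have $M=\mathcal O(\ell)$, $\Lambda=\mathcal O(\ell^2)$ and $B=\mathcal O(n\ell)$, and the logarithm in (6) is $\mathcal O(\ell)$. By (5), the number of projections is therefore

$$\mathcal O(\ell T\sqrt\rho)=\mathcal O\Big(\frac\ell{\sqrt\epsilon}\Big(T\sqrt{M\Lambda}+\sqrt{M^3\Lambda^2B/N}\Big)\Big),$$

which is within the stated bound.

Now let $V$ be admissible, and put $S_i:=W_{2Ni}$ for $i=0,\dots,M$. Fix a block $i$. We bound the averages of $p_j$ and of $p_j-y_j$ over $G_i$ separately.

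By the update of $W_j$, the average of $s_j$ over $G_i$ is at most $(T/N)S_i=2MS_i$. Since $p_j=s_j^{-1}$, operator convexity of the inverse gives

$$\frac1N\sum_{j\in G_i}p_j\succeq\frac{S_i^{-1}}{2M}.\tag{16}$$

For $j\in G_i$, Lemma 14 and the choice of $G_i$ give $E_j\le B/N$. By (3),

$$\|W_{j-1}^{-1/4}(s_j-s_{j-1})W_{j-1}^{-1/4}\|=\sqrt{\rho E_j},\qquad\text{so}\qquad s_j\preceq s_{j-1}+\sqrt{\rho B/N}\,W_{j-1}^{1/2}.$$

Also $s_{j-1}\preceq TW_{j-1}$. Hence $H_j:=W_j-W_{j-1}=s_j/T$ satisfies

$$H_j\preceq W_{j-1}+\kappa W_{j-1}^{1/2},\qquad\kappa:=\sqrt{\rho B/N}\,/\,T.$$

Using (3) again, together with $s_{j-1}\succ0$, we get

$$p_j-y_j=\frac1\rho W_{j-1}^{-1/2}(s_j-s_{j-1})W_{j-1}^{-1/2}\preceq\frac T\rho W_{j-1}^{-1/2}H_jW_{j-1}^{-1/2}.$$

We apply Lemma 8 to the matrices of block $i$, starting from $S_{i-1}$. We then use the inequality $aS^{-1/2}\preceq S^{-1}/(4M)+Ma^2I$ and the definition (5) of $\rho$. The result is

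$$\begin{aligned}\frac1N\sum_{j\in G_i}(p_j-y_j)&\preceq\frac{4M\Lambda}\rho I+\frac{M\Lambda\kappa}\rho S_{i-1}^{-1/2}\\&\preceq\frac{S_{i-1}^{-1}}{4M}+\frac1\rho\Big(4M\Lambda+\frac{2M^4\Lambda^2B}{T^3}\Big)I=\frac{S_{i-1}^{-1}}{4M}+\delta I.\end{aligned}$$

Subtracting this from (16) gives $\bar y_i\succeq(2S_i^{-1}-S_{i-1}^{-1})/(4M)-\delta I$. With the weights $2^{i-1}$ these bounds telescope. Since $S_0=I$,

$$\bar y\succeq-\Big(\frac1{4M(2^M-1)}+\delta\Big)I\succeq-2\delta I.$$

As $\bar y\in V_\delta$, the output lies in $V$. Its smallest eigenvalue is at least $-3\delta/(1-\delta)\ge-\epsilon$. ∎

### 5.2 Analysis of the RPF method

The first lemma is the counterpart, for the path (7), of a formula in [14].

**Lemma 15** *For $t,t'>0$, we have $D(u(t),u(t'))=\nu(t/t'+t'/t-2)$.*

*Proof.* Write $u=u(t)$ and $u'=u(t')$. By (7), $\langle u-tI,(u')^{-1}-t'I\rangle=0$, that is,

$$\langle u,(u')^{-1}\rangle=t'\operatorname{tr}u+t\operatorname{tr}(u')^{-1}-tt'\nu.$$

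The case $t'=t$ gives $\operatorname{tr}(u+u^{-1})=\nu(t+1/t)$. Add the displayed identity to the one with $t$ and $t'$ exchanged. This gives $\langle u,(u')^{-1}\rangle+\langle u',u^{-1}\rangle=\nu(t/t'+t'/t)$, which is the claim. ∎

**Lemma 16** *If $D(u,u(t))\le\Delta$, then Center$(u,t,\Delta)$ returns a matrix $u^+$ with $D(u^+,u(t))\le\Delta/2$.*

*Proof.* For any $z$, let $h=(z^2+4I)^{1/2}$ and $p=(z+h)/2$. Then $p\succ0$, $z=p-p^{-1}$ and $h=p+p^{-1}$. For two such triples,

$$\|h_1-h_2\|^2-\|z_1-z_2\|^2=-4D(p_1,p_2)\le0 .$$

The map $h\mapsto h'-h''$ is an isometry, so $\mathcal T$ is nonexpansive.

Let $a=u^{-1/2}u(t)u^{-1/2}$. By (7), $a\in U'$ and $a^{-1}\in U''$, so $z^\sharp:=a-a^{-1}$ is a fixed point of $\mathcal T$. Let $\lambda_i$ be the eigenvalues of $a$, and put $d_i=\lambda_i+\lambda_i^{-1}-2$. Then $\sum_id_i\le\Delta$, and

$$\|z^\sharp\|^2=\sum_id_i(d_i+4)\le\Delta(\Delta+4).$$

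Let $z$ be the final iterate and $e=(\mathcal T(z)-z)/2$. Then $h'=p+e$ and $h''=p^{-1}-e$. Expanding $\langle h'-a,h''-a^{-1}\rangle=0$ and applying Theorem 2, we obtain

$$D(p,a)=\langle e,z^\sharp-z\rangle-\|e\|^2\le\frac{\|z^\sharp\|^2}{2\Delta+8}\le\frac\Delta2.$$

By invariance under congruence, $D(u^+,u(t))=D(p,a)$. ∎

**Proof of Theorem 4:** For each $j$, step 1 makes $\mathcal O(\log(2+n/N^2))$ calls to Center. Together these calls evaluate $\mathcal T$ a total of $\mathcal O(1+n/N^2)$ times. Since $M=\mathcal O(N\ell)$, the stated counts follow.

Set $t_0=1$. We have $\log(t_{j-1}/t_j)\le1/N\le1$, so Lemma 15 gives $D(u(t_{j-1}),u(t_j))\le2\nu/N^2$. Suppose that $D(u,u(t_{j-1}))\le1/8$ at the start of pass $j$, as is true for $j=1$. Then Lemma 9 gives $D(u,u(t_j))\le10\nu/N^2+2$. By Lemma 16, $D(u,u(t_j))\le1/8$ at the end of the pass. Thus step 2 begins with $D(u,u(\bar t))\le1/8$.

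The eigenvalues $\lambda_i$ of $u^{-1}u(\bar t)$ are then at most $2$, and

$$\sum_i(\lambda_i-1)^2=\sum_i\lambda_i(\lambda_i+\lambda_i^{-1}-2)\le1/4 .$$

So $u(\bar t)$ is within distance $1/2$ of $u$ in the metric of step 2, and the projection computed there is at least as close. It follows that $\operatorname{diag}(\tilde x,\tilde\tau)\succeq u/2\succeq u(\bar t)/4$.

Now let $x\in V$ satisfy $0\preceq x\preceq I$, and let $\tau$ be the last diagonal entry of $u(\bar t)$. Since $\operatorname{diag}(x,1)\in L$, relation (7) gives

$$1/\tau\le\langle u(\bar t)^{-1},\operatorname{diag}(x,1)\rangle=\bar t(\operatorname{tr}x+1)\le\bar t\nu .$$

Hence $\tilde\tau/\bar t\ge1/(4\nu\bar t^2)=2/\epsilon$, and the method does not report failure. Its output lies in $V$, because $\operatorname{diag}(\tilde x,\tilde\tau)-\bar tI\in L$. Since $\tilde x\succ0$, the smallest eigenvalue of the output is at least $-1/(2/\epsilon-1)\ge-\epsilon$. ∎

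**Proof of Corollary 5:** The case $c=0$ is covered by Theorems 3 and 4. Otherwise we normalize so that $\|c\|_1=1$, which gives $f^*\in[-1,1]$. For $t\in[-1,1]$, let

$$V^t:=\{\operatorname{diag}(x,(t-\langle c,x\rangle)/2):x\in V\}.$$

This manifold is admissible when $t\ge f^*$.

Consider projecting $\operatorname{diag}(y,y_0)$ onto $V^t$ in a block-diagonal congruence whose first block is $R$. By the optimality conditions, the solution has $x=\Pi_R(y+\beta R^{-1}c)$ for some scalar $\beta$. Since $\Pi_R$ is affine, the solution is found from two projections onto $V$ and a quadratic minimization in $\beta$.

Run either method on $V^t$ with tolerance $\epsilon/4$. Its cost bound holds whether or not $V^t$ is admissible. If it returns an $(\epsilon/4)$-feasible point, we obtain an $\epsilon$-feasible $x\in V$ with $\langle c,x\rangle\le t+\epsilon/2$. If it does not, then $t<f^*$. The level $t=1$ succeeds. Bisection on $[-1,1]$ therefore finds a successful level $t\le f^*+\epsilon/2$ in $\mathcal O(\ell)$ runs. ∎

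### 5.3 Proofs of the lower bound and the trade-off

**Proof of Theorem 6:** Set

$$K_d=\Big\lfloor\frac n{400J}\Big\rfloor,\qquad K_p=\min\Big\{K_d,\Big\lfloor\frac1{18\epsilon}\Big\rfloor\Big\}.$$

By (8), $n/J\ge10^8$. Hence $K_d\ge n/(800J)$ and $K_p\ge\max\{1,\min\{n/(800J),1/(36\epsilon)\}\}$. Using (8) again, we obtain

$$k+1\le2k\le\sqrt{K_pK_d}/51200.\tag{17}$$

We multiply all points by $3K_p$. A manifold is now admissible if it contains a point between $0$ and $3K_pI$, and the tolerance becomes $3K_p\epsilon\le1/6$.

We run two copies of the procedure of Proposition 12, each allowed $k+1$ rounds. The *primal* copy has $K=K_p$ and maintains a matrix $Y$. The *dual* copy has $K=K_d$ and maintains a matrix $v$. Put $u:=Y+I$. We also keep subspaces $\mathcal P$ and $\mathcal Q$, initially $\{0\}$, whose dimensions grow by at most one per query. We preserve the relations

$$\mathcal P\perp\mathcal Q,\qquad u\perp\mathcal Q,\qquad v\perp\mathcal P,\qquad\langle u,v\rangle=2n.\tag{18}$$

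We also ensure that all answers given so far are correct for every manifold

$$V=-I+V_0\qquad\text{with}\qquad\mathcal P\subseteq V_0\subseteq\mathcal Q^\perp.\tag{19}$$

These conditions hold initially. The choice $V_0=\mathcal P+\operatorname{span}\{u\}$ gives a manifold that contains $Y$ and is thus admissible. The method's limits on projections and metrics therefore apply throughout the construction.

*Answering a query.* Let the query be $(R,y')$, and put $y=y'+I$. Let $\mu$ be a median eigenvalue of $R$, chosen by a fixed rule. Let $\Theta_+$ and $\Theta_-$ be the spectral projectors of $R$ for $[\mu,\infty)$ and $(0,\mu]$. Both have rank at least $n^2/4$, and they depend only on $R$.

First, give the primal copy the projector $\Theta_+$ and the span of $\mathcal Q$, $R\mathcal P$, $Ry$ and $v$. It returns $\zeta$ and $\xi$. Change the sign of $\xi$ if necessary so that $\langle u+\zeta,R\xi\rangle\ge0$. Add $\zeta+\xi$ to $Y$, and hence to $u$.

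Next, give the dual copy the projector $\Theta_-$ and the span of $\mathcal P$, $R^{-1}\mathcal Q$, $y$, $\xi$ and the new $u$. It returns $\zeta'$ and $\eta$. Change the sign of $\eta$ if necessary so that $\langle v+\zeta',R^{-1}\eta\rangle\ge0$. Add $\zeta'+\eta$ to $v$.

Both spans have dimension at most $3(k+1)$, and both updates preserve (18). By Proposition 12(b) and (17),

$$\|\xi\|_R\|\eta\|_{R^{-1}}\ge\|\Theta_+\xi\|\,\|\Theta_-\eta\|\ge\frac{\sqrt{K_pK_d}\,n}{12800(k+1)}\ge4n=2\langle u,v\rangle.$$

The other hypotheses of Lemma 13 hold by construction. In particular, $\xi$ is orthogonal to the new $v$, because it is orthogonal to the old $v$, to $\zeta'$ and to $\eta$.

Take $p$ and $q$ from Lemma 13. Answer the query with $-I+p$, and add $p$ to $\mathcal P$ and $q$ to $\mathcal Q$. Then (18) still holds. For every manifold (19), the answer lies in $V$, and $R(y'-(-I+p))=q$ is orthogonal to $V_0$. So the answer is correct.

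*The output.* Let $\hat x$ be the output of the method. Run one more round of the primal copy, with the span of $\mathcal P$, $\mathcal Q$ and $v$. Use one of its earlier projectors, or the identity if there was no query. Let it return $\zeta$ and $\xi$, where $\xi\ne0$ by Proposition 12(b). The two manifolds

$$V^\pm:=-I+\mathcal P+\operatorname{span}\{u+\zeta\pm\xi\}$$

are of the form (19). They contain $Y+\zeta\pm\xi$, so they are admissible. The method outputs $\hat x$ on both.

Suppose that it succeeds on both. Then $\hat x\succeq-I/6$, and there are points

$$x^\pm=-I+p^\pm+\alpha^\pm(u+\zeta\pm\xi),\qquad p^\pm\in\mathcal P,\qquad\|x^\pm-\hat x\|_\infty\le1/6 .$$

Since $x^\pm\succeq-I/3$, $v\succeq0$ and $\operatorname{tr}v=n$, we have

$$-n/3\le\langle v,x^\pm\rangle=-n+2n\alpha^\pm,$$

so $\alpha^\pm\ge1/3$. By Proposition 12(c), $\xi$ is orthogonal to $u+\zeta$ and satisfies $\|\xi\|_1\le\|\xi\|^2$. It is also orthogonal to $\mathcal P$. Therefore

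$$\tfrac23\|\xi\|^2\le(\alpha^++\alpha^-)\|\xi\|^2=\langle\xi,x^+-x^-\rangle\le\tfrac13\|\xi\|_1\le\tfrac13\|\xi\|^2,$$

which is a contradiction. ∎

**Proof of Theorem 7:** Let $C$ be a sufficiently large absolute constant. Apply Corollary 5 to the RAL method with $N=\min\{\lfloor J/(C\ell^2)\rfloor,\lceil n^{1/3}\rceil\}$, and to the RPF method with $N=\min\{\lfloor J/(C\ell^3)\rfloor,\lceil\sqrt n\rceil\}$. If $C_0\ge C$, both values are positive, and both methods use at most $J$ metrics. The smaller of their projection counts gives (10).

For (9), write $k=\mathcal K(n,J,\epsilon)$ and $\theta=\min\{(n/\epsilon)^{1/3},\sqrt n\}$. Theorem 6 gives

$$k\ge10^{-8}\min\{\sqrt{n/(J\epsilon)},\,n/J\}.\tag{20}$$

A method with $k$ projections uses at most $k$ metrics. So (20) also holds with $k$ in place of $J$, which implies $k\ge10^{-8}\theta$. If $J\le\theta$, each sum in (9) is at most twice its first term, and (9) follows from (20). If $J>\theta$, one of the two sums is at most $2\theta$, and (9) follows from $k\ge10^{-8}\theta$. ∎

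## 6 Concluding remarks

Theorem 7 places first-order and interior-point methods for SDP on one scale. At high accuracy, and for $J$ between a polylogarithmic threshold and $\sqrt n$, the optimal number of projections for a deterministic method is $n/J$ up to logarithmic factors. Interior-point methods are the endpoint $J\approx\sqrt n$. At moderate accuracy, and for $J$ between that threshold and $n^{1/3}$, an AL method with a multiplier-driven matrix penalty attains the optimal count $\sqrt{n/(J\epsilon)}$, again up to logarithmic factors.

The trade-off is not settled everywhere. For $J>n^{1/3}$ and intermediate $\epsilon$, the bounds (9) and (10) can differ by a polynomial factor, which is at most $\epsilon^{-1/6}$ apart from logarithms. The loss comes from the term $4M\Lambda/\delta$ in (5), which does not decrease as the number of outer iterations grows. Theorem 6 holds for every $J$, but we have no matching upper bound below the polylogarithmic threshold.

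The lower bound has three limitations. It concerns deterministic methods only. It does not apply to algorithms that exploit the individual entries of $\mathcal A$. Finally, its proof rotates eigenvectors, so it says nothing about linear programming.
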